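\documentclass[11pt]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb,natbib,hyperref}
\usepackage{algorithm,algpseudocode}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\her}{\mathrm{her}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{One behavior policy is nearly optimal:\\ the hereditary sample complexity of best-policy selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
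For stochastic bandit models, this article studies how many samples are needed to select an $\varepsilon$-optimal policy from a set $\Pi$ when the behavior policy may be redesigned after every observation. A single well-chosen behavior policy needs about $w(\Pi)^2/\varepsilon^2$ samples, where $w$ is a Gaussian width. On some sets, adaptive designs are polynomially better. We prove that such an advantage never extends to all subsets: \emph{every} set of policies on $K$ arms has a subset on which \emph{every} adaptive algorithm needs of order $w(\Pi)^2/(\varepsilon^2\log^4K)$ samples. Up to this logarithmic factor, which does not involve the number of policies, this determines the sample complexity of every policy set under worst-case feasibility constraints or known costs. It follows that no monotone or continuous complexity bound can improve on the Gaussian width by more than this factor. The result extends to linear bandits, including their cumulative regret, and to contextual bandits and MDPs with known dynamics.
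\end{abstract}

{\bf Keywords:} stochastic bandit, policy selection, adaptive design, Gaussian width, lower bounds.

\section{Introduction}
Importance sampling makes it possible to estimate many expectations from one sample. In bandit problems, this means that data from one behavior policy can be used to compare a large set of target policies. When the experimenter controls the data collection, the choice of the behavior policy becomes a design problem \citep{hanna}. \citet{source} propose the KL-barycenter of the targets, refine it by using one barycenter per cluster, and ask whether it can be efficient to use several behavior policies. They also suggest interleaving evaluation and selection, so that later behavior policies depend on earlier rewards.

Upper bounds for this problem are well developed. The number of policies can be replaced by the Gaussian width of the policy set under an optimal design \citep{katz}, and for linear bandits this quantity is optimal among \emph{fixed} designs \citep{maiti}. Much less is known about \emph{adaptive} designs. The standard lower bound for a general set involves only a diameter, which can be polynomially smaller than the width. Adaptivity gains only logarithmic factors on some sets, and a polynomial factor on others \citep{maiti}. This leaves the following question.
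\begin{center}
\emph{Is there a geometric measure of a policy set, smaller than its Gaussian width,\\ that adaptive behavior policies can attain?}
\end{center}

We show that, up to logarithms of the number of arms, the answer is no for every policy set, provided that the measure is monotone or continuous. The reason is that each policy set contains a subset which is as hard for adaptive algorithms as the width of the whole set predicts. Thus the \emph{hereditary} sample complexity, the worst case over subsets, is nearly attained by a single behavior policy. For the sample complexity of an individual set we obtain a negative result: no monotone or continuous quantity describes it up to logarithmic factors.

\paragraph{Outline.}
Section~\ref{sec:approach} defines the problem and states the main theorem, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:single} collects the bounds that follow from known techniques. Section~\ref{sec:adaptive} contains the new lower bound and its consequences. All proofs are given in the appendix.

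\section{Formalization of the problem and approach}\label{sec:approach}

\paragraph{Best-policy selection.}
There are $K$ arms. The reward of arm $a$ has an unknown mean $Q(a)\in\R$ and is $1$-subgaussian around it. A policy is a probability vector $\pi$ with value $v(\pi)=\sum_a\pi(a)Q(a)$. We are given a set $\Pi$ of $N\ge2$ target policies, where $N$ may be exponential in $K$ or larger.

An algorithm with budget $n$ pulls at most $n$ arms. It may choose a new behavior policy before every pull, using all past observations. It returns $\widehat\pi\in\Pi$ and incurs the regret
\[\mathcal R(\widehat\pi):=\max_{\pi\in\Pi}v(\pi)-v(\widehat\pi).\]
Let $n(\Pi,\varepsilon,\delta)$ be the smallest budget with which some algorithm achieves $\PP(\mathcal R(\widehat\pi)<\varepsilon)\ge1-\delta$ on all bandits. Throughout, $c$ and $C$ denote positive universal constants that may change from line to line, and $g$ is a standard Gaussian vector.

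\paragraph{Hereditary sample complexity.}
Safety or resource constraints may rule out some of the targets. We therefore consider
\[n_\her(\Pi,\varepsilon,\delta):=\max_{\emptyset\ne\Pi'\subseteq\Pi}n(\Pi',\varepsilon,\delta).\]
The algorithm knows $\Pi'$ \emph{before} it starts sampling and may be tailored to it. Equivalently, $n_\her$ is the smallest upper bound on the sample complexity that does not increase when policies are removed.

\paragraph{Behavior policy design.}
With infima over strictly positive behavior policies $\pi_b$, define the width and the diameter of $\Pi$ by
\begin{equation}\label{eq:wD}
w(\Pi):=\inf_{\pi_b}\E\max_{\pi\in\Pi}\sum_a\frac{\pi(a)g_a}{\sqrt{\pi_b(a)}},\qquad
D(\Pi)^2:=\inf_{\pi_b}\max_{\pi,\pi'\in\Pi}\sum_a\frac{(\pi(a)-\pi'(a))^2}{\pi_b(a)}.
\end{equation}
Neither depends on the rewards. Algorithm~\ref{alg} uses the corresponding design, which goes back to \citet{katz}. Its value estimates are stratified importance sampling estimates.

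\begin{algorithm}[ht]
\caption{Best-policy selection with a single behavior policy}\label{alg}
\begin{algorithmic}[1]
\Require Target policies $\Pi$, feasible subset $\Pi'$, sample size $n$
\State Let $\pi_b$ be the average of two policies that attain $w(\Pi)$ and $D(\Pi)$ within a factor $3/2$
\State Pull each arm $a$ exactly $\lceil n\pi_b(a)\rceil$ times and compute its empirical mean $\widehat Q(a)$
\State Return $\widehat\pi\in\argmax_{\pi\in\Pi'}\sum_a\pi(a)\widehat Q(a)$
\end{algorithmic}
\end{algorithm}

Our main result says that no adaptive algorithm has a substantially better hereditary guarantee.

\begin{theorem}\label{thm:main}
Let $\Pi$ be any finite set of policies on $K$ arms such that no arm has the same probability under all policies. Write $w=w(\Pi)$ and $D=D(\Pi)$. For all $\varepsilon>0$ and $\delta\in(0,1/8]$,
\[
c\left(K+\frac{w^2}{\varepsilon^2\log^4(eK)}+\frac{D^2\log(1/\delta)}{\varepsilon^2}\right)
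\le n_\her(\Pi,\varepsilon,\delta)\le
C\left(K+\frac{w^2}{\varepsilon^2}+\frac{D^2\log(1/\delta)}{\varepsilon^2}\right).
\]
The upper bound is attained by Algorithm~\ref{alg}.
\end{theorem}

The new part is the middle term of the lower bound. The assumption on the arms is used only for the additive term $K$. An arm that violates it has no effect on the regret.

\begin{remark}
Suppose that each policy has a known deployment cost, and that the goal is to maximize value minus cost. The upper bound holds for all costs, because Algorithm~\ref{alg} estimates all value differences. A subset can be enforced by large costs, because our hard instances form a bounded family. Hence Theorem~\ref{thm:main} also describes selection from $\Pi$ itself under worst-case known costs.
\end{remark}

\paragraph{Approach to the lower bound.}
An adaptive algorithm can beat a fixed design by first finding out cheaply \emph{where} the best policy puts its mass, and then sampling only there. We construct a subset on which the first step is as costly as solving the whole problem. We find clusters of policies that no behavior policy can observe well on average. We then keep a small random part of each cluster and make one of the retained policies the best. This is done so that the rewards look like a draw from one fixed Gaussian prior, whichever cluster contains the winner, until that cluster has been sampled extensively.

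\section{Related Work}\label{sec:related}

\paragraph{Behavior policy optimization.}
\citet{hanna} optimize the behavior policy for a single target. \citet{source} bound the cost of selection among many targets in terms of maximal importance weights. Their lower bound concerns the barycenter estimator only. Multiple-policy \emph{evaluation} has been studied for MDPs \citep{dann,caesar} and for linear bandits \citep{dragazis}. There, all values must be estimated, whereas a selection algorithm is free to ignore most policies.

\paragraph{Pure exploration.}
Best-policy selection is a transductive linear bandit problem \citep{soare,fiez}. Change-of-measure arguments give lower bounds of diameter type, which are tight as $\delta\to0$. \citet{chen} show that an additional factor $\log N$ is needed for particular set systems. \citet{katz} introduce Gaussian width designs and prove a corresponding lower bound for the non-adaptive maximum likelihood rule. \citet{wagenmaker} use such designs for cumulative regret.

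The closest work is that of \citet{maiti} on linear bandits. They prove that the width is necessary for all fixed designs. They show that adaptivity gains only logarithmic factors for several specific sets, and they construct a set on which it gains a polynomial factor. To our knowledge, no earlier result derives a lower bound for adaptive algorithms from the width of an arbitrary set.

\paragraph{Techniques.}
The passage to subsets is modelled on hereditary discrepancy, which has a geometric characterization up to logarithms \citep{mnt}. Hiding a solution in a typical instance is known as quiet planting \citep{aco,kz}. Our thinning step is a uniform form of soft covering \citep{hanverdu}, and is related in spirit to the hardness of testing random properties \citep{ggr}. The clusters are constructed with a matrix exponential potential as in \citet{tsuda}.

\section{Policy selection with a single behavior policy}\label{sec:single}

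\subsection{Regret upper bound}
The following guarantee is essentially that of \citet{katz}. We include the short proof in Appendix~\ref{app:upper}.

\begin{proposition}\label{prop:upper}
Algorithm~\ref{alg} uses at most $n+K$ samples. If $n\ge C(w^2+D^2\log(2/\delta))/\varepsilon^2$, then with probability at least $1-\delta$ all differences $v(\pi)-v(\pi')$ with $\pi,\pi'\in\Pi$ are estimated with error less than $\varepsilon$. On this event the regret is less than $\varepsilon$ for every $\Pi'\subseteq\Pi$.
\end{proposition}

\begin{remark}
Suppose that $\Pi$ is split into $M$ clusters whose barycenters have maximal importance weight $\sigma_{\mathrm c}$. The average $\pi_b$ of the barycenters satisfies $\sum_a\pi(a)^2/\pi_b(a)\le M\sigma_{\mathrm c}$ for all $\pi\in\Pi$. Hence $w^2\le2M\sigma_{\mathrm c}\log N$ and $D^2\le2M\sigma_{\mathrm c}$. For comparison, the bound of \citet{source} is of order $M\sigma_{\mathrm c}^2\log(N/\delta)/\varepsilon^2$.
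\end{remark}

\subsection{Lower bound from the diameter}
We prove the lower bounds in a more general model. A \emph{linear experiment} consists of a finite set $Z\subset\R^d$ with at least two points, and a compact convex set $\cM$ of positive semidefinite matrices that contains a positive definite one. The value of $z\in Z$ is $\ip z\theta$, where $\theta\in\R^d$ is unknown.

A strategy runs for a fixed finite number of steps and then outputs a point of $Z$. In step $t$, a vector $X_t$ is drawn from a law that depends on the past but not on $\theta$. The strategy observes $X_t$ and $Y_t=\ip{X_t}\theta+\xi_t$, with independent standard Gaussian noise $\xi_t$. It has \emph{budget} $n$ if
\begin{equation}\label{eq:budget}
\text{for every $\theta$ there is $A\in\cM$ with}\quad\E_\theta\sum_tX_tX_t^\top\preceq nA.
\end{equation}
With infima over positive definite $A\in\cM$, set
\[w:=\inf_A\E\max_{z\in Z}\ip{A^{-1/2}z}g,\qquad D:=\inf_A\diam(A^{-1/2}Z),\qquad L:=\log(ed).\]
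The Gaussian bandit is the case $Z=\Pi$, $\theta=Q$ and $\cM=\{\mathrm{diag}(\pi_b):\pi_b\text{ a policy}\}$, in which we recover \eqref{eq:wD}. Any two points satisfy $\E\max(\ip yg,\ip{y'}g)\ge\|y-y'\|/3$, so that $0<D\le3w$. We call $\max_{z,z'\in Z}\ip{z-z'}\theta$ the \emph{spread} of $\theta$.

The next bound is a standard change of measure; see Appendix~\ref{app:twopoint}.

\begin{proposition}\label{prop:twopoint}
Let $\delta\le1/8$. Suppose that a strategy with budget $n$ has regret less than $\varepsilon$ with probability at least $1-\delta$ for all $\theta$ of spread at most $2\varepsilon$. Then $n\ge D^2\log(1/\delta)/(24\varepsilon^2)$. Moreover, $n(\Pi,\varepsilon,\delta)\ge3K/8$ in the setting of Theorem~\ref{thm:main}.
\end{proposition}

\subsection{A set on which adaptivity helps}
The width is not a lower bound for each individual set. The following example exhibits, in the present model, the phenomenon found by \citet{maiti}. The proof is in Appendix~\ref{app:example}.

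\begin{proposition}\label{prop:example}
Let $m\ge2$ be a power of two. Consider $K=2m^2$ arms $(j,i,s)$ with $j,i\in\{1,\dots,m\}$ and $s\in\{\pm1\}$. For each $j$ and each sign vector $(s_i)$, let $\Pi$ contain the uniform distribution on $\{(j,i,s_i):i\le m\}$. Then
\[w(\Pi)^2\ge K/4\qquad\text{and}\qquad\limsup_{\varepsilon\to0}\varepsilon^2n(\Pi,\varepsilon,1/8)\le C\sqrt K\log^3K.\]
\end{proposition}

Here the best value in group $j$ is an average over $i$, so it can be estimated without learning the best policy of the group. The next section shows that every shortcut of this kind can be removed by deleting policies.

\section{Best-policy selection with adaptive behavior policies}\label{sec:adaptive}

\subsection{Lower bound from the width}
If $w\le CDL^2$, then Proposition~\ref{prop:twopoint} already gives a lower bound of order $w^2/(L^4\varepsilon^2)$. The following theorem treats the remaining case.

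\begin{theorem}\label{thm:planted}
There is a universal constant $C_*$ with the following property. In every linear experiment with $w\ge C_*DL^2$, there are a subset $Z'\subseteq Z$ and a bounded set $\Theta\subset\R^d$ such that:
\begin{enumerate}
\item[(i)] Every $\theta\in\Theta$ has spread at most $CL^{3/2}$, and under $\theta$ the value of one point of $Z'$ exceeds that of all other points of $Z'$ by at least $1$.
\item[(ii)] For every $\varepsilon>0$ and every strategy with budget $n\le cw^2/(L^3\varepsilon^2)$, there is a parameter in $\varepsilon\Theta$ under which the strategy outputs the best point of $Z'$ with probability at most $1/2$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} follows from this result and Propositions~\ref{prop:upper} and~\ref{prop:twopoint}, since the maximum of three lower bounds is at least their average. The subset $Z'$ depends neither on $\varepsilon$ nor on the strategy. Since $\Theta$ is bounded, the hard bandits have means in $[-1,1]$ when $\varepsilon$ is small.

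\subsection{Clustered construction of the hard subset}\label{sec:construction}
We now state the four lemmas behind Theorem~\ref{thm:planted}. They are proved, and then combined, in Appendix~\ref{app:adaptive}.

Let $A_0$ be the average of two positive definite matrices in $\cM$ that attain $w$ and $D$ within a factor $3/2$. Put $\cM':=\{(A+A_0)/2:A\in\cM\}\subseteq\cM$. Each $A\in\cM'$ dominates a quarter of either of the two matrices. Adding independent centered noise cannot decrease an expected maximum, so
\begin{equation}\label{eq:Mprime}
w\le\E\max_{z\in Z}\ip{A^{-1/2}z}g\le3w,\qquad\diam(A^{-1/2}Z)\le3D\qquad\text{for all }A\in\cM'.
\end{equation}
We fix the parameters
\[\kappa:=\frac1{32},\qquad\gamma:=\frac{\kappa^2}{192},\qquad\eta:=\frac\gamma{200},\qquad\Delta:=\frac{\eta w}{46L^{3/2}},\qquad\beta_0:=\frac\Delta{3D}.\]
We assume $w\ge C_*DL^2$ throughout this subsection. Then $\beta_0^2\ge(\eta C_*/138)^2L$. By the choice of $C_*$, we may therefore assume that
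\begin{equation}\label{eq:large}
\beta_0^2/L\text{ exceeds any required universal constant.}
\end{equation}

\begin{definition}\label{def:cluster}
A \emph{cluster} at $A\in\cM'$ consists of a center $z_0\in Z$, a number $\beta\in[\beta_0,\sqrt d]$, a distribution $\mu$ on $Z$ and a matrix $\rho\succeq0$ of trace one. With $u_z:=(\beta/\Delta)A^{-1/2}(z-z_0)$ and $\lambda:=\beta^2/\eta$, we require:
\begin{enumerate}
\item[(C1)] $\|u_z\|\le1$ whenever $\mu(z)>0$;
\item[(C2)] $\E\log\sum_z\mu(z)e^{\beta\ip{u_z}g}\ge\kappa\beta^2$;
\item[(C3)] $\log\sum_z\mu(z)e^{\lambda u_z^\top\Gamma u_z}\le\lambda\big(2\tr(\rho\Gamma)+\eta\big)$ for all $0\preceq\Gamma\preceq I$.
\end{enumerate}
\end{definition}

Condition (C2) says that many members of the cluster have a high value under a random parameter. Condition (C3) says that the directions used by the cluster are described by $\rho$, even after conditioning on an event of probability $e^{-\beta^2}$. This prevents an algorithm from narrowing down, step by step, where it should sample.

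\begin{lemma}\label{lem:exists}
There is a cluster at every $A\in\cM'$.
\end{lemma}

A fixed point argument then gives a family of clusters that no design observes well on average.

\begin{lemma}\label{lem:fixed}
There are $A\in\cM'$, clusters $j=1,\dots,M$ at $A$ with $M\le d^2$, and a probability vector $(\alpha_j)$ such that $\bar\rho:=\sum_j\alpha_j\rho_j$ satisfies
\[\tr(\bar\rho A^{-1/2}A'A^{-1/2})\le2\qquad\text{for all }A'\in\cM.\]
\end{lemma}

Fix this $A$, a scale $\sigma>0$ and a strategy with budget $n$. In the \emph{reference model} $\PP_0$, the parameter is $\theta=\sigma A^{-1/2}g$. Let $\tau$ denote the transcript, including the output, and let $x_t:=\sigma A^{-1/2}X_t$. The sampling rule does not depend on $g$ and cancels in Bayes' formula. Hence the posterior of $g$ is $\mathcal N(m,I-\Gamma)$, where
\[I-\Gamma=\Big(I+\sum_tx_tx_t^\top\Big)^{-1},\qquad m=(I-\Gamma)\sum_tY_tx_t.\]
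We have $0\preceq\Gamma\preceq I$ and $\Gamma\preceq\sum_tx_tx_t^\top$. Thus \eqref{eq:budget} and Lemma~\ref{lem:fixed} give
\begin{equation}\label{eq:trace}
\sum_j\alpha_j\E_0\tr(\rho_j\Gamma)\le2\sigma^2n.
\end{equation}

For one cluster and $y\in\R^d$, define
\[S(y):=\sum_z\mu(z)e^{\beta\ip{u_z}y},\qquad G_y(z):=\frac{\mu(z)e^{\beta\ip{u_z}y}}{S(y)},\qquad p:=\E G_g,\qquad\nu_\tau:=\E_0[G_g\mid\tau].\]
If $z$ is drawn from $G_g$, independently of $\tau$ given $g$, then $p$ is its prior and $\nu_\tau$ is its posterior. The next lemma bounds what any adaptive strategy learns about $z$.

\begin{lemma}\label{lem:info}
For every cluster at $A$, it holds that $\E_0\KL(\nu_\tau\|p)\le4\beta^2\big(\eta+\E_0\tr(\rho\Gamma)\big)$.
\end{lemma}

Finally, we replace $p$ by a small sample. The strategy will know this sample, so the approximation must hold for all posteriors at once. For $z$ in the support of $p$ and a standard Gaussian vector $h$, let $\ell_z(m,R):=\E\, G_{m+Rh}(z)/p(z)$.

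\begin{lemma}\label{lem:thin}
Let $\Lambda:=e^{\gamma\beta^2}$ and $N':=\lceil\Lambda^3\rceil$, and draw $z_1,\dots,z_{N'}$ independently from $p$. With probability at least $1-1/(4d^2)$,
\[\frac1{N'}\sum_{i}\min\{\ell_{z_i}(m,R),\Lambda\}\ge\sum_zp(z)\min\{\ell_z(m,R),\Lambda\}-0.03\]
holds simultaneously for all $\|m\|\le10\sqrt d$ and $0\preceq R\preceq I$.
\end{lemma}

The hard subset $Z'$ is the union of these samples over the $M$ clusters.

\subsection{Consequences}
We return to the question of the introduction. Let $\psi(\Pi):=\limsup_{\varepsilon\to0}\varepsilon^2n(\Pi,\varepsilon,1/8)$. A \emph{complexity bound} is a function $F$ of the policy set such that $F\ge\psi$ everywhere. It is \emph{monotone} if $F(\Pi')\le F(\Pi)$ for $\Pi'\subseteq\Pi$. It is \emph{stable} if $\limsup_kF(\Pi_k)\le F(\Pi)$ whenever sets $\Pi_k$ on $K+1$ arms converge, policy by policy, to a set $\Pi$ on the first $K$ arms. Every continuous bound that ignores unused arms is stable.

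\begin{corollary}\label{cor:best}
The function $Cw^2$ is a monotone and stable complexity bound. Conversely, every complexity bound $F$ that is monotone or stable satisfies
\[F(\Pi)\ge c\,w(\Pi)^2/\log^4(eK)\qquad\text{for every }\Pi.\]
In particular, $F(\Pi)/\psi(\Pi)\ge c\sqrt K/\log^7K$ for the sets of Proposition~\ref{prop:example}.
\end{corollary}

Next, consider a finite contextual bandit or a finite episodic MDP whose context distribution and transitions are known. The reward at $(s,a)$ is $\ip{\phi(s,a)}\theta$ plus standard Gaussian noise, and the reachable features span $\R^d$. Indicator features give arbitrary mean rewards. This is a linear experiment in which the budget counts episodes, with
\[Z=\Big\{\E_\pi\sum_h\phi(s_h,a_h):\pi\in\Pi\Big\},\qquad\cM=\Big\{\E_{\pi_b}\sum_h\phi(s_h,a_h)\phi(s_h,a_h)^\top:\pi_b\text{ any policy}\Big\}.\]

\begin{corollary}\label{cor:mdp}
In this model, let $|Z|\ge2$ and $\delta\le1/8$. For all sufficiently small $\varepsilon$, the hereditary number of episodes lies between $c(w^2/L^4+D^2\log(1/\delta))/\varepsilon^2$ and $C(w^2+D^2\log(1/\delta))/\varepsilon^2$. The upper bound is attained by a single behavior policy.
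\end{corollary}

The last consequence concerns stochastic linear bandits with a finite action set $\mathcal X\subset\R^d$ and standard Gaussian noise. For $\mathcal Y\subseteq\mathcal X$, let $w(\mathcal Y)$ be the width for $Z=\mathcal Y$ and $\cM=\mathrm{conv}\{xx^\top:x\in\mathcal Y\}$, computed in the span of $\mathcal Y$. Singletons have width zero. Let $\mathrm{Reg}_T(\mathcal Y)$ be the minimax expected cumulative regret on $\mathcal Y$, over parameters whose spread on $\mathcal Y$ is at most $1$.

\begin{corollary}\label{cor:regret}
Let $w_\her:=\max_{\mathcal Y\subseteq\mathcal X}w(\mathcal Y)$. For all $T\ge\max\{2,d^2\}$,
\[c\,\frac{w_\her\sqrt T}{L^2}\le\max_{\mathcal Y\subseteq\mathcal X}\mathrm{Reg}_T(\mathcal Y)\le C\big(w_\her\sqrt{T\log T}+d^2\big).\]
\end{corollary}

The three corollaries are proved in Appendix~\ref{app:cor}.

\section{Conclusion}
We determined the hereditary sample complexity of best-policy selection for every policy set, up to a factor $\log^4(eK)$. Several behavior policies, chosen sequentially, can be much more efficient on a particular set. However, any gain beyond this factor disappears after deleting suitable policies, or after an arbitrarily small perturbation involving one more arm.

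Two questions remain open. First, the power of the logarithm is probably not optimal. One logarithm is necessary: the $K$ point masses have $w^2\ge cK\log K$, while median elimination \citep{evendar} gives $\psi\le CK$ on each subset. Second, we give no formula for the adaptive complexity of an individual set. Corollary~\ref{cor:best} shows that such a formula could be neither monotone nor stable.

\appendix

\section{Proofs of Section~\ref{sec:single}}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}
\begin{proof}
We use Talagrand's comparison inequality \citep[Theorems 8.5.5 and 8.6.1]{vershynin}. Let $T\subset\R^K$ be finite, and let $(U_t)_{t\in T}$ be a centered process such that $U_t-U_{t'}$ is $\|t-t'\|$-subgaussian. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:talagrand}
\max_{t,t'\in T}|U_t-U_{t'}|\le C\Big(\E\max_{t\in T}\ip tg+\diam(T)\sqrt{\log(2/\delta)}\Big).
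\end{equation}
The errors $\widehat Q(a)-Q(a)$ are independent and $(n\pi_b(a))^{-1/2}$-subgaussian. Hence \eqref{eq:talagrand} applies to $\ip\pi{\widehat Q-Q}$, indexed by the vectors $(\pi(a)/\sqrt{n\pi_b(a)})_a$. By \eqref{eq:Mprime} with $A=A_0=\mathrm{diag}(\pi_b)$, the right-hand side is at most $3C(w+D\sqrt{\log(2/\delta)})/\sqrt n$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:twopoint}}\label{app:twopoint}
\begin{proof}
Let $A$ be given by \eqref{eq:budget} for $\theta=0$. Let $B$ be the average of $A$ and a positive definite element of $\cM$. Choose $z,z'\in Z$ that maximize $r:=\|B^{-1/2}(z-z')\|$, so that $r\ge D$, and set $\theta_\pm:=\pm2\varepsilon B^{-1}(z-z')/r^2$.

By Cauchy--Schwarz, both parameters have spread exactly $2\varepsilon$. The regrets of any output under $\theta_+$ and $\theta_-$ add up to this spread, so the two success events are disjoint. One of them, say that for $\theta_+$, has probability at most $1/2$ under $\theta=0$. Let $P_\theta$ be the law of the transcript. Data processing gives
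\[\tfrac16\log\tfrac1\delta\le\tfrac12\log\tfrac1\delta-\log2\le\KL(P_0\|P_{\theta_+})\le\tfrac n2\theta_+^\top A\theta_+\le n\,\theta_+^\top B\theta_+\le\frac{4n\varepsilon^2}{D^2}.\]

For the second claim, some arm $a$ is pulled with probability at most $n/K$ under $Q=0$. Since $\pi(a)$ is not constant on $\Pi$, there is $b$ such that $Q=\pm be_a$ has spread $2\varepsilon$. The two success events are again disjoint, and both transcript laws are within total variation distance $n/K$ of $P_0$. Therefore $7/8\le1/2+n/K$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}\label{app:example}
\begin{proof}
Given $\pi_b$, pick a group $j$ of total mass at most $1/m$, and let $q_i$ be the mass of its $i$th pair of arms. The expected maximum of $g_a/\sqrt{\pi_b(a)}$ over this pair is at least $\E|g_1|/\sqrt{q_i}$. Averaging over $i$ and using convexity gives $w\ge m\E|g_1|$. Hence $w^2\ge K/4$.

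For the upper bound, we estimate the best value $V_j=\frac1m\sum_i\max_sQ(j,i,s)$ of each group by multilevel Monte Carlo \citep{giles}. Let $k=\log_2m$ and let $b$ be a positive integer. Let $U_l(i)$ be the larger of the two empirical means of pair $(j,i)$, computed from $b2^l$ fresh pulls per arm. Its mean squared error for $\max_sQ(j,i,s)$ is at most $2/(b2^l)$.

Start with $\frac1m\sum_iU_0(i)$. For each $l=1,\dots,k$, add the average of $m2^{-l}$ independent copies of $U_l(i)-U_{l-1}(i)$, where $i$ is uniformly random. The expectations telescope, so the squared bias is at most $2/(bm)$. Level $0$ has variance at most $2/(bm)$, and every other level has variance at most $12/(bm)$. This estimates $V_j$ with mean squared error at most $16k/(bm)$, using at most $5kbm$ pulls.

Take $b=\lceil Ck/(m\varepsilon^2)\rceil$ and use the median of $Ck$ repetitions. With probability at least $15/16$, all $V_j$ are then estimated within $\varepsilon/4$. For small $\varepsilon$ this costs at most $Cmk^3/\varepsilon^2$ pulls. Finally, pull each arm of the empirically best group $\lceil C/\varepsilon^2\rceil$ times and choose the empirically best signs. By Markov's inequality, this loses less than $\varepsilon/2$ with probability at least $15/16$.
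\end{proof}

\section{Proofs of Section~\ref{sec:adaptive}}\label{app:adaptive}
We use the Donsker--Varadhan inequality $\E_PF\le\KL(P\|P')+\log\E_{P'}e^F$. We also use the following consequence of Gaussian integration by parts. Let $f(s):=\E\log\sum_z\mu(z)e^{s\ip{u_z}g}$, and let $G^s_g(z)$ be the distribution proportional to $\mu(z)e^{s\ip{u_z}g}$. Then
\begin{equation}\label{eq:stein}
f'(s)=\E\sum_zG_g^s(z)\ip{u_z}g=s\,\E\tr\mathrm{Cov}_{z\sim G_g^s}(u_z).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:exists}}
\begin{proof}
\emph{Step 1: a local packing.} Let $T:=A^{-1/2}Z$, $W:=\E\max_{t\in T}\ip tg$ and $r_l:=2^{-l}\diam T$. Then $W\ge w$, and $r_0\le3\min\{D,W\}$.

We build nested partitions of $T$ such that each cell of level $l$ lies within distance $r_l$ of its center. Level $0$ is $T$, with any of its points as center. To split a cell of level $l$, choose a maximal subset of it with pairwise distances greater than $r_{l+1}$. Use these points as new centers, and assign each point of the cell to a nearest one.

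Let $e^{k_l}$ be the largest number of children of a cell of level $l$. The differences between a center of level $l+1$ and the center of its parent have norm at most $r_l$. They take at most $e^{k_0+\dots+k_l}$ values. Chaining up to level $J$ therefore gives
\[W\le\sum_{l<J}r_l\sqrt{2(k_0+\dots+k_l)}+r_J\sqrt d\le2\sqrt2\sum_{l<J}r_l\sqrt{k_l}+r_J\sqrt d.\]
For $J=\lceil\log_2(6\sqrt d)\rceil\le4L$, the last term is at most $W/2$. Hence $r_l\sqrt{k_l}\ge w/(23L)$ for some $l$.

Take a cell of this level with $e^{k_l}$ children. Let $z_0\in Z$ correspond to its center, and let $B\subseteq Z$ correspond to the centers of its children. Set $\beta:=\Delta/r_l\ge\beta_0$. The vectors $u_z$, $z\in B$, lie in the unit ball and are more than $1/2$ apart. Moreover,
\[\log|B|\ge\frac{w^2\beta^2}{23^2L^2\Delta^2}=\frac{4\beta^2L}{\eta^2}.\]
A volume comparison gives $|B|\le5^d$, and so $\beta\le\sqrt d$. Every distribution $\mu$ on $B$ satisfies (C1).

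\emph{Step 2: condition (C3).} For $Y\succeq0$, let $\mu_Y(z)$ be proportional to $e^{\lambda u_z^\top Yu_z}$ on $B$, let $\rho_Y:=e^Y/\tr e^Y$, and define
\[\Psi(Y):=\frac1\lambda\log\Big(\frac1{|B|}\sum_{z\in B}e^{\lambda u_z^\top Yu_z}\Big)-\log\tr e^Y.\]
Then $\Psi(0)=-\log d$. Also $\Psi\le0$, because $u_z^\top Yu_z\le\|Y\|\le\log\tr e^Y$.

Start from $Y=0$. As long as $(\mu_Y,\rho_Y)$ violates (C3) at some $\Gamma$, replace $Y$ by $Y+\Gamma$. The first term of $\Psi$ then grows by more than $2\tr(\rho_Y\Gamma)+\eta$. The Golden--Thompson inequality $\tr e^{Y+\Gamma}\le\tr(e^Ye^\Gamma)$, together with $e^\Gamma\preceq I+2\Gamma$, shows that $\log\tr e^Y$ grows by at most $2\tr(\rho_Y\Gamma)$. So each step increases $\Psi$ by more than $\eta$, and the process stops after at most $L/\eta$ steps.

The final pair $(\mu,\rho)$ satisfies (C3). Since $\|Y\|\le L/\eta$, we also have
\[\max_z\mu(z)\le\frac{e^{\lambda\|Y\|}}{|B|}\le e^{-3\beta^2L/\eta^2}\le e^{-9\beta^2}.\]

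\emph{Step 3: condition (C2).} Let $\bar u:=\sum_z\mu(z)u_z$ and $s\in[0,\beta]$. Jensen's inequality gives $G_g^s(z)\le\mu(z)e^{s\ip{u_z-\bar u}g}$. Using $\|u_z-\bar u\|\le2$ and $\beta\ge1$, we get
\[\E\sum_zG_g^s(z)^2\le e^{8\beta^2}\max_z\mu(z)\le\tfrac12.\]
Thus two conditionally independent draws $z,z'$ from $G_g^s$ differ with probability at least $1/2$. The expected trace of the covariance equals $\frac12\E\|u_z-u_{z'}\|^2$, which is therefore at least $1/16$. Integrating \eqref{eq:stein} yields $f(\beta)\ge\beta^2/32$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fixed}}
\begin{proof}
Let $\mathcal S$ be the set of positive semidefinite matrices of trace one. Let $\mathcal S(A)\subseteq\mathcal S$ consist of the matrices $\rho$ of all clusters at $A$. It is nonempty by Lemma~\ref{lem:exists}.

Condition (C1) can be written as $\mu(z)(\|u_z\|-1)\le0$ for all $z$. So (C1)--(C3) are weak inequalities between continuous functions of $(A,z_0,\beta,\mu,\rho)$, and these tuples range over a compact set. Hence $A\mapsto\mathcal S(A)$ has a compact graph. By Carath\'eodory's theorem, each element of $\mathrm{conv}\,\mathcal S(A)$ is a convex combination of at most $d^2$ elements of $\mathcal S(A)$. Therefore $A\mapsto\mathrm{conv}\,\mathcal S(A)$ has a compact graph too.

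On the compact convex set $\cM'\times\mathcal S$, the correspondence
\[(A,\rho)\mapsto\Big(\argmax_{B\in\cM'}\tr(\rho A^{-1/2}BA^{-1/2})\Big)\times\mathrm{conv}\,\mathcal S(A)\]
has a closed graph and nonempty convex values. Kakutani's theorem provides a fixed point $(A,\bar\rho)$. At this point the maximum is attained by $B=A$, so it equals $\tr\bar\rho=1$. For $A'\in\cM$, the choice $B=(A'+A_0)/2\succeq A'/2$ proves the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:info}}
\begin{proof}
In the reference model, draw $z\sim G_g$, independently of $\tau$ given $g$. Put
\[\iota:=\E_0\KL(\nu_\tau\|p),\qquad a:=\E_0\ip{u_z}m,\qquad b:=\E_0\,u_z^\top\Gamma u_z.\]
Here $\iota$ is the mutual information of $z$ and $\tau$. It is finite because $Z$ is finite.

\emph{Step 1: $\iota\le\beta a$.} Let $g':=g-m+\Gamma^{1/2}h$, where $h$ is standard Gaussian and independent of everything else. Given $\tau$, the vector $g'$ is standard Gaussian. Hence $p=\E_0[G_{g'}\mid\tau]$. Joint convexity of the KL divergence gives
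\[\iota\le\E_0\KL(G_g\|G_{g'})=\beta\,\E_0\ip{u_z}{m-\Gamma^{1/2}h}-\E_0\log S(g)+\E_0\log S(g')=\beta a.\]
The last equality holds because $g$ and $g'$ have the same law, and $h$ is independent of $(z,\tau)$.

\emph{Step 2: $\iota\le2\beta^2b$.} For every fixed vector $y$, the form of the posterior gives
\[\E_0\big[e^{\ip yg-\|y\|^2/2}\,\big|\,\tau\big]=e^{\ip ym-y^\top\Gamma y/2}.\]
The right-hand side therefore has mean one. Taking $y=2\beta u_z$ shows that $\exp(2\beta\ip{u_z}m-2\beta^2u_z^\top\Gamma u_z)$ has mean one under the product of the laws of $z$ and $\tau$. The Donsker--Varadhan inequality yields $2\beta a-2\beta^2b\le\iota$. Together with Step 1, this gives $2\iota\le\iota+2\beta^2b$.

\emph{Step 3: bounding $b$.} By convexity, \eqref{eq:stein}, (C1) and (C2),
\[\E_0\KL(\nu_\tau\|\mu)\le\E\,\KL(G_g\|\mu)=\beta f'(\beta)-f(\beta)\le\beta^2.\]
Given $\tau$, the matrix $\Gamma$ is fixed. We apply the Donsker--Varadhan inequality to $\nu_\tau$ and $\mu$, use (C3), and take expectations. This gives
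\[\lambda b\le\beta^2+\lambda\big(2\E_0\tr(\rho\Gamma)+\eta\big).\]
Since $\lambda=\beta^2/\eta$, we obtain $b\le2\eta+2\E_0\tr(\rho\Gamma)$. Step 2 completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:thin}}
\begin{proof}
Condition (C1) implies
\[e^{-2\beta\|y\|}\mu(z)\le G_y(z)\le e^{2\beta\|y\|}\mu(z),\qquad\|\nabla_yG_y(z)\|\le2\beta G_y(z).\]
Since $\beta\le\sqrt d$, Jensen's inequality gives $p(z)\ge e^{-2d}\mu(z)$.

The admissible pairs $(m,R)$ form a convex set, on which $\|m+Rh\|\le10\sqrt d+\|h\|$. Equip it with the norm $\max\{\|m\|,\|R\|\}$, using the operator norm for $R$. Then each $\ell_z$ has Lipschitz constant at most
\[\E\Big[2\sqrt d\,e^{22d+2\sqrt d\|h\|}(1+\|h\|)\Big]\le e^{C_1d}\]
for a universal constant $C_1$. The set has dimension at most $2d^2$ and radius at most $10\sqrt d$. It thus has a net of mesh $0.01e^{-C_1d}$ with at most $e^{Cd^3}$ points.

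At each point of the net, Hoeffding's inequality bounds the probability of a downward deviation by more than $0.01$ by $\exp(-2\cdot10^{-4}N'/\Lambda^2)\le\exp(-2\cdot10^{-4}\Lambda)$. We have $\Lambda\ge(ed)^{\gamma\beta_0^2/L}$. By \eqref{eq:large}, the union bound over the net is at most $1/(4d^2)$. Passing from the net to an arbitrary pair changes each side by at most $0.01$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:planted}}
\begin{proof}
Take $A$, the clusters and the weights $\alpha_j$ from Lemma~\ref{lem:fixed}. Quantities that belong to cluster $j$ carry the index $j$. Independently for each $j$, draw $N_j:=\lceil\Lambda_j^3\rceil$ independent points $z_{ji}\sim p_j$. We call the resulting indexed family the \emph{list}.

Given the list, the \emph{planted model} draws $j\sim\alpha$, then $i$ uniformly from $\{1,\dots,N_j\}$, and then $g$ from the density
\[y\mapsto G_{j,y}(z_{ji})/p_j(z_{ji})\]
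with respect to the standard Gaussian law.

\emph{Step 1: the planted point is the best.} Let $\mathcal G$ be the event that $\|g\|\le10\sqrt d$, that $A^{-1/2}g$ has spread at most $600w$, and that
\begin{equation}\label{eq:gap}
\ip{z_{ji}-z_{j'i'}}{A^{-1/2}g}\ge\kappa\Delta/4\qquad\text{for all }(j',i')\ne(j,i).
\end{equation}
Condition on $(j,i)$ and average over the list. Then $g$ is standard Gaussian, $z_{ji}$ has conditional law $G_{j,g}$, and all other entries of the list are independent of $g$. By Markov's inequality and \eqref{eq:Mprime}, each of the first two requirements fails with probability at most $0.01$. For \eqref{eq:gap} we use three estimates.
\begin{itemize}
\item The function $\log S_j$ is $\beta_j$-Lipschitz. By (C2) and Gaussian concentration, $\log S_j(g)\ge\frac78\kappa\beta_j^2$ except with probability $e^{-\kappa^2\beta_0^2/128}$. For every $t>0$, the distribution $G_{j,g}$ gives mass at most $e^{-t}$ to the set $\{z:\beta_j\ip{u_{j,z}}g<\log S_j(g)-t\}$. Take $t=\kappa\beta_j^2/8$. Then $\ip{u_{j,z_{ji}}}g\ge\frac34\kappa\beta_j$, except with an additional probability $e^{-\kappa\beta_0^2/8}$.
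\item All other entries satisfy $\ip{u_{j',z_{j'i'}}}g\le\frac14\kappa\beta_{j'}$, except with probability
\[\sum_{j'}N_{j'}e^{-\kappa^2\beta_{j'}^2/32}\le2d^2e^{-\kappa^2\beta_0^2/64}.\]
Here we used (C1) and $N_{j'}\le2e^{\kappa^2\beta_{j'}^2/64}$.
\item By \eqref{eq:Mprime}, the values of any two cluster centers under $A^{-1/2}g$ differ by at most $\kappa\Delta/4$, except with probability $d^4e^{-\kappa^2\beta_0^2/32}$.
\end{itemize}
The value of a point $z$ relative to the center of cluster $j$ is $(\Delta/\beta_j)\ip{u_{j,z}}g$. The three estimates therefore give a lead of at least $(\frac34-\frac14-\frac14)\kappa\Delta$, which is \eqref{eq:gap}. By \eqref{eq:large}, their failure probabilities sum to at most $0.01$. So $\mathcal G$ fails with probability at most $0.03$ on average over the list.

By Markov's inequality, with probability at least $1/2$ the list is such that $\mathcal G$ has probability at least $0.94$ in the planted model. With probability at least $3/4$, the list satisfies Lemma~\ref{lem:thin} for all clusters. Fix a list with both properties, and let $Z'$ be its set of points. Let $\Theta$ be the set of vectors $4A^{-1/2}g/(\kappa\Delta)$ for which $\mathcal G$ holds with some $(j,i)$. This set is bounded and satisfies (i). Nothing so far depends on $\varepsilon$ or on a strategy.

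\emph{Step 2: no strategy finds the planted point.} Let $\sigma:=4\varepsilon/(\kappa\Delta)$, and consider a strategy with budget
\[n\le\frac\eta{\sigma^2}=\frac{\eta^3\kappa^2}{16\cdot46^2}\cdot\frac{w^2}{L^3\varepsilon^2}.\]
Assign to each point of $Z'$ one of its indices in the list. Let $E_{ji}$ be the event that the output has the assigned index $(j,i)$. These events are disjoint.

Let $\PP_{ji}$ be the law of the transcript in the planted model given $(j,i)$, with parameter $\sigma A^{-1/2}g$. Its density with respect to the law of the transcript under $\PP_0$ is
\[\ell_{ji}:=\frac{\E_0[G_{j,g}(z_{ji})\mid\tau]}{p_j(z_{ji})}=\ell_{j,z_{ji}}\big(m,(I-\Gamma)^{1/2}\big).\]
Consequently,
\[\PP_{ji}(E_{ji})=1-\E_0[\ell_{ji}\mathbf 1_{E_{ji}^c}]\le1-\E_0\min\{\ell_{ji},\Lambda_j\}+\Lambda_j\PP_0(E_{ji}).\]
Since $\E_0\|m\|^2\le d$, we have $\PP_0(\|m\|>10\sqrt d)\le0.01$. Averaging over $i$ and applying Lemma~\ref{lem:thin} gives
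\[\frac1{N_j}\sum_i\PP_{ji}(E_{ji})\le0.04+\Lambda_j^{-2}+1-\E_0\sum_z\min\{\nu_{j,\tau}(z),\Lambda_jp_j(z)\}.\]
The last two terms together are at most the probability that $\log(\nu_{j,\tau}(z)/p_j(z))>\gamma\beta_j^2$, where $\tau\sim\PP_0$ and $z\sim\nu_{j,\tau}$. The negative part of this logarithm has mean at most $1$, because $x\log(1/x)\le1$. Markov's inequality and Lemma~\ref{lem:info} therefore bound this probability by
\[\frac{\E_0\KL(\nu_{j,\tau}\|p_j)+1}{\gamma\beta_j^2}\le\frac{4\eta+4\E_0\tr(\rho_j\Gamma)}\gamma+\frac1{\gamma\beta_0^2}.\]
The reference law $\PP_0$ is the same for all clusters. We can thus average over $j$ using \eqref{eq:trace} and $\sigma^2n\le\eta$. The probability of outputting the planted index is at most
\[0.04+\frac{12\eta}\gamma+e^{-2\gamma\beta_0^2}+\frac1{\gamma\beta_0^2}\le\frac18,\]
where we used $12\eta/\gamma=0.06$ and \eqref{eq:large}.

On $\mathcal G$, the parameter lies in $\varepsilon\Theta$, and the planted point is the best point of $Z'$ and occurs only once in the list. A strategy that found the best point with probability greater than $1/2$ throughout $\varepsilon\Theta$ would therefore output the planted index with probability at least $0.47$. This contradiction proves (ii).
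\end{proof}

\subsection{Proofs of the corollaries}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor:best}]
Proposition~\ref{prop:upper} and $D\le3w$ give $\psi\le Cw^2$. Monotonicity of $w$ is immediate. For stability, evaluate the expectation in \eqref{eq:wD} for $\Pi_k$ at the behavior policy $((1-t)\pi_b,t)$. Let $k\to\infty$, then $t\to0$, and minimize over $\pi_b$.

Now let $F$ be a complexity bound. If $w<C_*DL^2$, then $F(\Pi)\ge\psi(\Pi)\ge cD^2\ge cw^2/L^4$ by Proposition~\ref{prop:twopoint}. Otherwise, take $\Pi'$ and $\Theta$ from Theorem~\ref{thm:planted}. If $F$ is monotone, then $F(\Pi)\ge\psi(\Pi')\ge cw^2/L^3$.

If $F$ is stable, form $\Pi_t$ by replacing each $\pi\notin\Pi'$ with $(1-t)\pi+te_{K+1}$. Given $\varepsilon$, assign to the new arm a known reward so negative that all modified policies have regret at least $\varepsilon$ on the bounded family $\varepsilon\Theta$. Pulling this arm is a measurement with the zero vector. An $\varepsilon$-accurate algorithm for $\Pi_t$ must then find the best policy of $\Pi'$. Hence $F(\Pi_t)\ge\psi(\Pi_t)\ge cw^2/L^3$ for all $t\in(0,1)$, and we let $t\to0$.

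The last claim follows from Proposition~\ref{prop:example}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mdp}]
Every history-dependent way of playing an episode has the occupancy measure of a Markov policy, and these measures form a polytope. So $\cM$ is compact and convex, and \eqref{eq:budget} holds. The lower bound follows from Proposition~\ref{prop:twopoint} and Theorem~\ref{thm:planted}.

For the upper bound, run for $n$ episodes a Markov policy whose matrix is $A_0$. For large $n$, we have $\sum_tX_tX_t^\top\succeq nA_0/2$ with probability at least $1-\delta/2$. Given such a design, the least squares error is centered Gaussian with covariance at most $2A_0^{-1}/n$. The claim follows from \eqref{eq:talagrand} and \eqref{eq:Mprime}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
Let $\mathcal Y$ attain $w_\her$, and put $\varepsilon:=c\,w_\her/(L^2\sqrt T)$ with $c$ small. Proposition~\ref{prop:twopoint} or Theorem~\ref{thm:planted} gives a set $\mathcal Y'\subseteq\mathcal Y$ with the following property. Any strategy with $T$ measurements from $\mathcal Y$ has regret at least $\varepsilon$ on $\mathcal Y'$, with probability at least $1/8$, for some parameter of spread at most $CL^{3/2}\varepsilon$. The Kiefer--Wolfowitz theorem provides a design with $\|A^{-1/2}x\|^2\le d$ on $\mathcal Y$. Hence $w_\her\le d$, and this spread is at most $1$.

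Given a bandit algorithm for $\mathcal Y'$, output the action of a uniformly random round. The property above shows that the expected cumulative regret of the algorithm is at least $T\varepsilon/8$ for some parameter.

The upper bound is phased elimination with width-optimal designs, as in \citet{wagenmaker}. In phase $l\ge1$, use the design $A_0$ of the surviving set. By Carath\'eodory's theorem it can be supported on $2d^2$ actions. By \eqref{eq:talagrand} and $D\le3w$, least squares with $C4^lw_\her^2\log T+2d^2$ pulls estimates all value differences of surviving actions within $2^{-l}$, with probability at least $1-T^{-2}$. Discard the actions whose estimated gap exceeds $2^{-l}$.

Except with probability $1/T$, the best action always survives, and all actions played in phase $l$ have gap at most $4\cdot2^{-l}$. For any $\zeta>0$, the expected regret is therefore at most $C(\zeta T+w_\her^2\log T/\zeta+d^2)$. Optimizing over $\zeta$ completes the proof.
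\end{proof}

\end{document}
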